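# The Regularized Newton Method without Line Search Saturates at the Rate $k^{-3}$, Even for Convex Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized Newton method of Ueda and Yamashita adds $\nu_k\|\nabla f(x_k)\|^\delta I$ to the Hessian and adjusts $\nu_k$ by a ratio test. Its known bounds for convex problems improve as $\delta$ grows, and for $\delta\ge1$ it converges linearly on power functions. We ask how much a larger $\delta$ can gain when $f$ is a convex polynomial, and we obtain the following answers. (a) For a convex $C^4$ function with compact level sets and $0\le\delta\le2$, the method reaches $f(x_k)-f^*\le\epsilon$ in $O(\epsilon^{-\max(1-\delta,1/3)})$ iterations. The classical trust-region Newton method needs $O(\epsilon^{-1/3})$ iterations. (b) If the parameter changes by bounded factors, as in standard implementations, these exponents cannot be lowered for convex polynomials in a fixed dimension. Each example is a single polynomial that is slow at all accuracies and from an open set of starting points. (c) Such polynomials also attain the bound of Doikov, Mishchenko and Nesterov for the super-universal Newton method.

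**Keywords** Regularized Newton methods, Trust-region methods, Convex polynomials, Global complexity bound, Lower bound

**Mathematics Subject Classification (2020)** 90C25, 90C60, 49M15

## 1 Introduction

We study the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x),\tag{1.1}$$
where $f$ is smooth and convex, and its Hessian may be singular at a solution. Let $f^*$ be the optimal value. We measure an algorithm by the first iteration $J_f$ with $f(x_{J_f})-f^*\le\epsilon$.

The adaptive regularized Newton method (ARNM) of Ueda and Yamashita [13] takes the step
$$d_k=-\big(\nabla^2f(x_k)+\nu_k\|\nabla f(x_k)\|^\delta I\big)^{-1}\nabla f(x_k)$$
and updates $\nu_k$ in the manner of a trust-region radius. For a Lipschitz continuous Hessian, they proved $J_f=O(\epsilon^{-1/(1+\delta)})$. They observed that this improves with $\delta$, but that their proof stops at $\delta=1/2$ [13, Remark 5.3]. Their experiments also use $\delta=1$ and $\delta=2$.

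For related methods with $\delta=1/2$, Mishchenko [11] and Doikov and Nesterov [6] later obtained $J_f=O(\epsilon^{-1/2})$. The work closest to ours is the super-universal Newton method (SUN) of Doikov, Mishchenko and Nesterov [5]. It takes $\delta\in[2/3,1]$ and replaces the ratio test by a test on the new gradient. When the third derivative is Lipschitz continuous, it has $J_f=O(\epsilon^{-1/3})$. If $f$ is also uniformly convex of degree $s>4$, it has $J_f=O(\epsilon^{-(s-4)/(3s)})$.

The trust-region Newton method (TR-NM) [4] takes steps of the same form. A bound $O(\epsilon^{-1})$ for convex problems is given in [8], and $O(\epsilon^{-1/2})$ for a modified method in [10].

Less is known about lower bounds. The examples in [3] are nonconvex functions built by interpolation, the convex counterexamples in [2] have finite smoothness, and the oracle bounds in [1] use a dimension that grows with the number of iterations. For small $\delta$, power functions give sharp examples; see [14] for a recent use of them. However, the ARNM with $\delta\ge1$ and the TR-NM converge linearly on $x^s$, as Newton's method often does at singular solutions [9]. One might therefore expect linear convergence on every coercive convex polynomial.

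We show that this is false, and we determine the exact worst-case exponent. Suppose that $f$ grows with order $s>4$ away from its minimizers, and put
$$\alpha:=(2-\hat\delta)\Big(1-\frac1s\Big)-1,\qquad \hat\delta:=\begin{cases}\min(\delta,2/3)&\text{for the ARNM},\\ 2/3&\text{for the TR-NM and the SUN}.\end{cases}\tag{1.2}$$
We prove $J_f=O(\epsilon^{-\alpha})$ for the ARNM with $\delta\le2$ and for the TR-NM. Our main result is the converse. For arbitrarily large $s$, we construct convex polynomials on which each of the three methods has $J_f=\Theta(\epsilon^{-\alpha})$, provided that its parameter changes by bounded factors. Thus the worst-case exponent stops improving at $\delta=2/3$, and no smoothness beyond $C^4$ improves it.

The construction rests on a convex quartic made of a ring of two-variable cells. At every iterate, one cell has an almost singular Hessian, and this prevents the method from reducing the regularization. The step overshoots in that cell, and the overshoot in turn makes a later cell almost singular. The disturbance travels around the ring forever.

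Section 2 states the algorithms, and Section 3 proves the upper bounds. Section 4 constructs the quartic. Section 5 derives the lower bounds, and Section 6 lists what remains open.

We use the Euclidean norm, and $B(x,r)$ is a closed ball. We write $g_k:=\nabla f(x_k)$, $H_k:=\nabla^2f(x_k)$ and $\|d\|_x:=(d^T\nabla^2f(x)d)^{1/2}$. The solution set of (1.1) is $X^*$. The letters $c$ and $C$ denote positive constants that may change from line to line but do not depend on $k$ or $\epsilon$.

## 2 Algorithms

In this section, we put the ARNM and the TR-NM in a common form. The eigenvalue shift of [13] vanishes for convex $f$, so we omit it. Given $\nu>0$, a trial step $d$ and its predicted decrease $p$ are defined as follows.

- **ARNM:** $\mu:=\nu\|g_k\|^\delta$, $d:=-(H_k+\mu I)^{-1}g_k$ and $p:=-\frac12g_k^Td$.
- **TR-NM:** $d$ maximizes $-g_k^Td-\frac12d^TH_kd$ subject to $\|d\|\le1/\nu$, and $p$ is the maximum value.

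For the TR-NM, too, $(H_k+\mu I)d=-g_k$ for some $\mu\ge0$ [4]. Hence
$$p=\tfrac12\|d\|_{x_k}^2+\tfrac12\mu\|d\|^2\ \ \text{(ARNM)},\qquad p=\tfrac12\|d\|_{x_k}^2+\mu\|d\|^2\ \ \text{(TR-NM)}.\tag{2.1}$$

**The ARNM and the TR-NM**

**Step 0:** Take $x_0$ and parameters
$$\nu_0\ge\nu_{\min}>0,\quad \delta\ge0,\quad 0\le\gamma_0\le1<\gamma_1\le\gamma_2,\quad 0<\eta_1\le\eta_2<1.$$
Let $k:=0$.

**Step 1:** Stop if $g_k=0$. Otherwise let $\nu:=\nu_k$.

**Step 2:** Compute $d$, $p$ and $\rho:=(f(x_k)-f(x_k+d))/p$. If $\rho<\eta_1$, replace $\nu$ by a number in $[\gamma_1\nu,\gamma_2\nu]$ and repeat Step 2.

**Step 3:** If $\rho<\eta_2$, take $\nu_{k+1}\in[\nu,\gamma_1\nu]$. Otherwise take $\nu_{k+1}\in[\max(\nu_{\min},\gamma_0\nu),\nu]$. Let $x_{k+1}:=x_k+d$, increase $k$, and return to Step 1.

A *run* is any sequence generated in this way. The choices within the intervals are arbitrary and may be random. The general statement in [13] corresponds to $\gamma_0=0$, and the implementations there have $\gamma_0=1/2$ or $1/10$.

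The SUN [5] uses the trial step of the ARNM and accepts it if
$$-\nabla f(x_k+d)^Td\ge\frac{\|\nabla f(x_k+d)\|^2}{4\mu}.\tag{2.2}$$
It multiplies $\nu$ by a fixed factor $\gamma_2>1$ after a rejection, and by a fixed factor $\gamma_0\in(0,1)$ after an acceptance.

## 3 Global complexity bound

In this section, we bound $J_f$ for the ARNM and the TR-NM under the following assumption.

**Assumption 1.**

(a) *$f$ is convex and of class $C^4$, and $\Omega:=\{x\mid f(x)\le f(x_0)\}$ is compact.*

(b) *There are $s\in(4,\infty]$ and $C_s>0$ such that $\operatorname{dist}(x,X^*)\le C_s(f(x)-f^*)^{1/s}$ on $\Omega\setminus X^*$.*

For $s=\infty$, (b) follows from (a). Note that $s>4$ gives $\alpha>0$.

Let $\mathcal B(x,d):=f(x+d)-f(x)-\nabla f(x)^Td$. The first lemma comes from Glaeser's inequality [7]. The use of convexity to control third derivatives in this way is due to Nesterov [12], and it is also the basis of [5].

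**Lemma 3.1.** *Under Assumption 1, there is $\ell>0$ such that, whenever $x,\,x+d\in\Omega+B(0,1)$,*
$$\Big|\sqrt{2\mathcal B(x,d)}-\|d\|_x\Big|\le\ell\|d\|^2,\tag{3.1}$$
$$\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|\le\ell\|d\|\sqrt{2\mathcal B(x,d)}.\tag{3.2}$$

**Proof.** For unit vectors $d$ and $w$, the function $\psi(t):=\|d\|_{x+tw}^2$ satisfies $0\le\psi\le C$ and $|\psi''|\le C$ on $[-1,1]$. Hence $|\psi'(0)|\le\psi(0)/t+Ct/2$ for $0<t\le1$. Optimizing over $t$ and using homogeneity, we find $\ell$ with
$$|D^3f(x)[d,d,w]|\le2\ell\|d\|_x\|d\|\|w\|\qquad(x\in\Omega+B(0,1),\ d,w\in\mathbb R^n).$$
Thus $t\mapsto\|d\|_{x+td}$ is Lipschitz continuous with modulus $\ell\|d\|^2$. Since $2\mathcal B(x,d)=\|d\|^2_{x+td}$ for some $t\in[0,1]$, we get (3.1).

The left side of (3.2) is at most $2\ell\|d\|\int_0^1(1-t)\|d\|_{x+td}\,dt$. As $\mathcal B(x,d)=\int_0^1(1-t)\|d\|^2_{x+td}\,dt$, the Cauchy–Schwarz inequality gives (3.2). □

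Next we show that $\nu$ can increase only after a long trial step.

**Lemma 3.2.** *Under Assumption 1, a trial step with $\rho<\eta_2$ satisfies $\|d\|>1$ or $p\le C\|d\|^4$. For the ARNM, it satisfies*
$$\mu^3\le C\|g_k\|^2\quad\text{and}\quad\mu^2\le Cp.$$

**Proof.** Let $\|d\|\le1$. In both methods, $-g_k^Td-\frac12\|d\|_{x_k}^2\ge p\ge\frac12\|d\|_{x_k}^2$. By (3.1),
$$(1-\eta_2)p<\mathcal B(x_k,d)-\tfrac12\|d\|_{x_k}^2\le\ell\|d\|^2\sqrt{2p}+\tfrac12\ell^2\|d\|^4,$$
so $p\le C\|d\|^4$. For the ARNM, this and (2.1) give $\mu\le C\|d\|^2$. The last inequality also holds when $\|d\|>1$, because $\mu\|d\|\le\|g_k\|\le C$. Combining it with $\|d\|\le\|g_k\|/\mu$ and with $\|d\|^2\le2p/\mu$ proves the two claims. □

For $\epsilon>0$, let $\sigma:=\epsilon^{1-1/s}/C_s$. We take $\epsilon$ so small that $\sigma\le1$ and $\sigma^{1/3}\le C_s\epsilon^{1/s}$, which is possible since $s>4$. The next lemma bounds the predicted decrease from below.

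**Lemma 3.3.** *Suppose that Assumption 1 holds and $f(x_k)-f^*\ge\epsilon$. Then $\|g_k\|\ge\sigma$, and every trial step satisfies*
$$p\ge\frac{c\sigma^2}{\max(\mu,\sigma^{2/3})}\ \ \text{(ARNM)},\qquad p\ge c\sigma\min\Big(\frac1\nu,\sigma^{1/3}\Big)\ \ \text{(TR-NM)}.$$

**Proof.** Let $\bar x$ be the solution nearest to $x_k$, let $D:=C_s(f(x_k)-f^*)^{1/s}$, and let $0<t\le\sigma^{1/3}$. Then $t\le D$, and $h:=(t/D)(\bar x-x_k)$ has $\|h\|\le t$. Convexity gives
$$\pi:=-g_k^Th\ge f(x_k)-f(x_k+h)\ge\sigma t.$$
In particular $\|g_k\|\ge\sigma$. Since $\mathcal B(x_k,h)\le\pi$ and $t^4\le\pi$, (3.1) gives $\|h\|_{x_k}^2\le C_0\pi$ with $C_0:=(\sqrt2+\ell)^2$.

For the TR-NM, take $t=\min(1/\nu,\sigma^{1/3})$. The feasible vector $h/C_0$ shows that $p\ge\pi/(2C_0)$. For the ARNM, take $t=\min(\sigma/\mu,\sigma^{1/3})$. Then $\mu t^2\le\pi$, and
$$2p=g_k^T(H_k+\mu I)^{-1}g_k\ge\frac{\pi^2}{\|h\|_{x_k}^2+\mu t^2}\ge\frac{\pi}{C_0+1}.\qquad\square$$

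We can now prove the upper bound. As in [11, 5], an iteration with little decrease is paid for by a drop in the gradient norm. The ratio test also accepts steps that increase this norm greatly, so we apply the argument to $\mu$.

**Theorem 3.1.** *Under Assumption 1, every run of the TR-NM, and of the ARNM with $0\le\delta\le2$, satisfies $J_f=O(\epsilon^{-\alpha})$. In particular, Assumption 1 (a) alone gives $J_f=O(\epsilon^{-(1-\hat\delta)})$.*

**Proof.** Note that $\sigma^{\hat\delta-2}=C\epsilon^{-1-\alpha}$. We show that the number of $k$ with $\epsilon\le f(x_k)-f^*\le E$ is
$$O\big(\log\epsilon^{-1}+E\sigma^{\hat\delta-2}\big).\tag{3.3}$$
The theorem then follows by applying (3.3) once to reach a fixed small accuracy, and summing it over the dyadic intervals below that accuracy. In the rest of the proof, we consider only iterations with $f(x_k)-f^*\ge\epsilon$.

*TR-NM.* By Lemmas 3.2 and 3.3, $\nu$ is increased only when $1/\nu\ge c\sigma^{1/3}$. Hence all radii are at least $c\sigma^{1/3}$, and Step 2 terminates. Each iteration decreases $f$ by at least $c\sigma^{4/3}$, which proves (3.3).

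*ARNM.* By Lemma 3.2, $\nu$ is increased only when $\nu\le C\|g_k\|^{2/3-\delta}$. Since $\sigma\le\|g_k\|\le C$, all trial values satisfy $\nu\le C\sigma^{\hat\delta-\delta}$, and Step 2 terminates. Let $\mu_k$ and $p_k$ belong to the accepted step, and put
$$\tau_k:=\mu_k\sigma^{-\hat\delta},\qquad\bar\tau_k:=\max(1,\tau_k),\qquad q_k:=p_k\sigma^{\hat\delta-2},\qquad T_k:=\|g_k\|/\sigma\ge1.$$
The bound on $\nu$ and Lemma 3.3 give
$$\tau_k\le CT_k^\delta\le CT_k^2,\qquad q_k\bar\tau_k\ge c.\tag{3.4}$$
The sum of $q_k$ over the iterations counted in (3.3) is at most $E\sigma^{\hat\delta-2}/\eta_1$. If $\delta=0$, then $q_k\ge c$ and we are done.

Let $\delta>0$. The accepted step satisfies $\mathcal B(x_k,d)\le2p_k$ and $\|d\|^2\le2p_k/\mu_k$. By (3.2),
$$\|g_{k+1}\|\le C\big(\sqrt{\mu_kp_k}+p_k/\sqrt{\mu_k}\big)\le C\sigma\big(\sqrt{\tau_kq_k}+q_k/\sqrt{\tau_k}\big),$$
where we used $\hat\delta\le2/3$. With (3.4), this gives $T_{k+1}/T_k\le C(\sqrt{q_k}+q_k/\sqrt{\tau_k})$. We distinguish two cases.

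Case (i): The first trial step of iteration $k+1$ is accepted. Then $\tau_{k+1}\le\gamma_1\tau_k(T_{k+1}/T_k)^\delta$. Using $\delta\le2$ and (3.4), we get
$$\bar\tau_{k+1}/\bar\tau_k\le C\big((\sqrt{q_k}+q_k)^\delta+q_k\big)\le\exp(C'q_k-1)$$
for some constant $C'$.

Case (ii): Iteration $k+1$ contains a rejection. Let $\mu'$ and $p'$ belong to its last rejected step. Then $\mu_{k+1}\le\gamma_2\mu'$, and hence $p_{k+1}\ge p'/\gamma_2$. Lemma 3.2 gives $\mu_{k+1}^2\le Cp_{k+1}$, so $\log\bar\tau_{k+1}\le\tau_{k+1}^2\le Cq_{k+1}$.

In both cases,
$$1\le\log\bar\tau_k-\log\bar\tau_{k+1}+C(q_k+q_{k+1}).$$
By (3.4), $0\le\log\bar\tau_k=O(\log\epsilon^{-1})$. Summation proves (3.3). □

## 4 A convex quartic with a circulating singularity

In this section, we construct a convex quartic on which regularized Newton steps never settle, as long as the regularization stays in a prescribed window. The ratio of the endpoints of the window can be arbitrarily large.

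Fix $K\ge1$. All statements hold for sufficiently large $R$. The symbols $O$ and $o$ refer to $R\to\infty$, and they are uniform in everything except $K$. Put
$$\theta:=R^{-9/8},\qquad\kappa:=R^{1/8},\qquad b_i:=3KR\,(0.7)^i.$$
Let $M$ be the least integer with $b_M\le R^{-3/4}$, so that $M=O(\log R)$. For $u=(v,w)\in\mathbb R^M\times\mathbb R^M$, with indices modulo $M$, define
$$P(u):=\sum_{i=0}^{M-1}\Big(\frac{v_i^4}4+\frac{a_iv_i^2}2-\phi(w_i)v_i+10w_i^4+\frac\kappa2w_i^2\Big),$$
where
$$a_i:=(1-w_i)^2+\theta(3-w_{i-2})^2,\qquad\phi(w):=3w^2-2w^3.$$
We call $(v_i,w_i)$ the $i$-th cell. A cell is at rest at $(0,0)$. At $(0,1)$, the derivative in $v_i$ is $-1$ and the curvature is only $O(\theta)$, so the next step makes $v_i$ very large. In the following step, the $\theta$-term pulls $w_{i-2}$ one third of the way from $0$ to $3$. This places cell $i-2$ near $(0,1)$, whatever the exact size of $v_i$.

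We first check convexity.

**Lemma 4.1.** *$P$ is convex, $P(0)=0$ and $\nabla P(0)=0$.*

**Proof.** The last two claims are clear. The second derivative of $P$ in a direction $(\xi,\zeta)$ is the sum over $i$ of
$$\begin{aligned}&(3v_i^2+a_i)\xi_i^2-4(1-w_i)(v_i+3w_i)\xi_i\zeta_i-4\theta(3-w_i)v_{i+2}\xi_{i+2}\zeta_i\\&\qquad+\big(v_i^2-\phi''(w_i)v_i+\theta v_{i+2}^2+120w_i^2+\kappa\big)\zeta_i^2.\end{aligned}$$
The mixed terms are bounded in absolute value by
$$\big(v_i^2+(1-w_i)^2\big)\xi_i^2+v_{i+2}^2\xi_{i+2}^2+\big(4(1-w_i)^2+36w_i^2+4(3-w_i)^2\big)\zeta_i^2.$$
Also $v_i^2-\phi''(w_i)v_i\ge-9(1-2w_i)^2$. After summation, the coefficient of $\xi_i^2$ is nonnegative, and that of $\zeta_i^2$ is at least $40w_i^2+68w_i-49+\kappa>0$. □

Let $L\ge1$ be an absolute constant, to be fixed below. Let $U_0$ be the compact set of all $u$ such that $|w_i|\le4$ for every $i$, and

- **(U1)** $|v_0|\le R^{-2/3}$ and $|w_0-1|\le R^{-2/3}$;
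- **(U2)** $2^{-i}R/K-1\le|v_i|\le b_i$ for $1\le i<M$;
- **(U3)** $|v_i|\ge L$ or $|w_i|\le\kappa^{-1/2}\min(1,b_i)$, for $1\le i<M$.

The point $u^\circ$ whose cells are $(0,1)$ for $i=0$ and $((2/3)^iR,0)$ for $i\ge1$ is interior to $U_0$. Let $U$ be the union of the cyclic shifts of $U_0$.

For $m\in[1/K,K]$ and $\mu:=m/R$, we write
$$h=(\xi,\zeta):=-(\nabla^2P(u)+\mu I)^{-1}\nabla P(u),\qquad u^+:=u+h.$$
With $D_i:=v_i^2+\theta v_{i+2}^2+\kappa$, the equations for $h$ are
$$(3v_i^2+a_i+\mu)\xi_i=-v_i^3-a_iv_i+\phi(w_i)+2(1-w_i)(v_i+3w_i)\zeta_i+2\theta(3-w_{i-2})v_i\zeta_{i-2},\tag{4.1}$$
$$D_i\zeta_i=(1-w_i)v_i(v_i+2\xi_i)+\theta(3-w_i)v_{i+2}(v_{i+2}+2\xi_{i+2})-\kappa w_i+e_i,\tag{4.2}$$
where
$$e_i:=\phi'(w_i)(v_i+\xi_i)-40w_i^3-\big(120w_i^2-\phi''(w_i)v_i+\mu\big)\zeta_i.$$
The next lemma solves this system approximately.

**Lemma 4.2.** *There is an absolute constant $C_1$, independent of $L$, with the following property. If $u\in U_0$, then $|w_i^+|<4$ for all $i$, and*
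$$\xi_0=\frac{1+o(1)}\mu,\qquad\Big|\xi_i+\frac{v_i}3\Big|\le\frac{C_1}{1+|v_i|}\quad(1\le i<M).\tag{4.3}$$

**Proof.** Take any $\zeta\in[-8,8]^M$ and define $\xi$ by (4.1). For $i\ge1$, (U3) gives $3v_i^2+a_i\ge(1+v_i^2)/2$. By (4.1), $(3v_i^2+a_i+\mu)|\xi_i+v_i/3|$ is at most an absolute constant times $1+|v_i|$. For $i=0$, we have $3v_0^2+a_0=O(\theta)=o(\mu)$, and the right side of (4.1) is $1+o(1)$. Thus (4.3) holds for this $\xi$.

Since $\phi'(1)=0$, it follows that
$$\begin{aligned}v_i(v_i+2\xi_i)&=v_i^2/3+O(1),&e_i&=O(1+|v_i|)\qquad(i\ge1),\\ v_0(v_0+2\xi_0)&=O(R^{1/3}),&e_0&=O(R^{1/3}).\end{aligned}\tag{4.4}$$
Let $\tilde\zeta_i$ be the right side of (4.2) divided by $D_i$. We have $\theta R^{1/3}=R^{-19/24}$ and $D_0\ge\theta v_2^2\ge cR^{7/8}$. Hence (4.4) gives, for every $i$,
$$w_i+\tilde\zeta_i=\frac{v_i^2(1+2w_i)+\theta v_{i+2}^2(3+2w_i)}{3D_i}+O(D_i^{-1/2}).$$
Therefore $|w_i+\tilde\zeta_i|\le11/3+o(1)<4$.

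The affine map $\zeta\mapsto\tilde\zeta$ thus sends $[-8,8]^M$ into itself and has a fixed point there. This fixed point gives the unique solution of (4.1) and (4.2), so the estimates apply to $h$. □

We now fix $L\ge1$ with $L^2\ge100C_1$, and show that the pattern reproduces itself.

**Lemma 4.3.** *If $u\in U$ and $m\in[1/K,K]$, then $u^+$ lies in the interior of $U$.*

**Proof.** Since $P$ is invariant under cyclic shifts, we may assume $u\in U_0$. We show that cell $i$ of $u^+$ strictly satisfies the conditions imposed on cell $i+1$. Lemma 4.2 already gives $|w_i^+|<4$ and $|\zeta_i|\le8$.

Case (a): $i=0$. Here $v_0^+=(1+o(1))R/m$, which strictly satisfies (U2) and (U3) with index $1$.

Case (b): $i=M-1$. Here $v_i$ and $w_i$ are $O(R^{-3/4})$, so (4.1) gives $v_i^+=O(R^{-3/4})$. The index $i+2$ equals $1$, and $\theta v_1^2\ge cR^{7/8}$. By (4.2) and (4.4),
$$w_i^+=\frac{\theta v_1^2(3+2w_i)+O(1)}{3\theta v_1^2+O(\kappa)}=1+O(R^{-3/4}).$$
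Thus (U1) holds strictly.

Case (c): $1\le i\le M-2$. By (4.3) and the choice of $L$,
$$0.65|v_i|\le|v_i^+|\le0.68|v_i|\qquad\text{if }|v_i|\ge L.\tag{4.5}$$

We first verify (U3). If $|v_i|>2L$, then $|v_i^+|>L$. So let $|v_i|\le2L$, and put $\beta:=\min(1,b_i)\ge R^{-3/4}$. By (U2) and (U3), $v_i$ and $w_i$ are $O(\beta)$. By (4.1), so is $\xi_i$, and hence so is $e_i$.

The lower bound in (U2) gives $2^{-i}R=O(1)$. As $0.7^2<1/2$, we get $b_i^2=O(R)$, and hence $\theta b_i^2=O(\beta)$. By (4.4), both $\theta v_{i+2}^2$ and $\theta v_{i+2}(v_{i+2}+2\xi_{i+2})$ are $O(\theta b_i^2+\theta)$ for $i\le M-3$, and $O(R^{-19/24})$ for $i=M-2$. In either case they are $O(\beta)$. Equation (4.2) therefore reduces to
$$\kappa w_i^+=O(\beta).\tag{4.6}$$
This gives $|w_i^+|<\kappa^{-1/2}\min(1,b_{i+1})$.

For (U2), it suffices to prove $|v_i^+|<0.7b_i$ and $1+|v_i^+|>(1+|v_i|)/2$. If $|v_i|\ge L$, both follow from (4.5). If $|v_i|<L$, then $w_i$ and $\zeta_i$ are $o(\beta)$ by (U3) and (4.6). Then (4.1) gives
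$$v_i^+=\frac{2v_i^3}{3v_i^2+1}+o(\beta).$$
The absolute value of the fraction lies between $\frac23|v_i|-\frac15$ and $\frac23|v_i|$, so both inequalities hold again. □

Finally, we record the quantities on which the acceptance tests depend. Let $S_j(u):=\sum_i(v_i/R)^j$ for $j=4,6$.

**Lemma 4.4.** *If $u\in U$ and $m\in[1/K,K]$, then $\|h\|=O(R)$ and, up to errors $o(1)$,*
$$S_j(u^+)=\Big(\frac23\Big)^jS_j(u)+m^{-j},\quad\frac{P(u)}{R^4}=\frac{S_4(u)}4,\quad\frac{-\nabla P(u)^Th}{R^4}=\frac{S_4(u)}3,\quad\frac{\|\nabla P(u)\|^2}{R^6}=S_6(u).$$

**Proof.** On $U_0$ we have $P=\frac14\sum v_i^4+O(MR^2)$, $\partial P/\partial v_i=v_i^3+O(R)$ and $\partial P/\partial w_i=O(R^2)$. Combine these with (4.3), $|\zeta_i|\le8$, the geometric decay of $b_i$, and $M=O(\log R)$. □

## 5 Lower bounds for convex polynomials

In this section, we couple a persistent oscillation to one slow variable $y$. The decrease of $f$ along $y$ pays for the oscillation, so the steps are accepted. The oscillation keeps the regularization large, so $y$ moves slowly.

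### 5.1 Examples in one and two variables

For $\delta\le2/3$, a power function already matches Theorem 3.1.

**Proposition 5.1.** *Let $\delta\le2/3$, let $s>4$ be even, and let $f(x)=x^s/s$. Every run of the ARNM with $x_0>0$ satisfies $f(x_k)\ge ck^{-1/\alpha}$ for $k\ge1$.*

**Proof.** Since $(s-1)(1-\delta)=1+\alpha s$, we have
$$0<x_k-x_{k+1}\le\min\big(x_k/(s-1),\ x_k^{1+\alpha s}/\nu_{\min}\big).$$
Hence $x_k^{-\alpha s}$ has bounded increments. □

The next example shows the coupling in its simplest form. It is not sharp, but it has only two variables and allows $\gamma_0=0$.

**Proposition 5.2.** *There are a coercive convex polynomial on $\mathbb R^2$ with minimizer $0$ and a nonempty open set of starting points from which every run of the ARNM with $\delta=1$ satisfies $\|x_k\|=\Theta(k^{-1/2})$.*

**Proof.** Let $Q$ be an even polynomial with $Q(0)>0$ large and
$$Q''(u)=(u^2-1)^2(u^2+3)+176/105.$$
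Then $Q'(1)=2Q''(1)$ and $Q'''(1)=0$. The Newton map $\mathcal N(u):=u-Q'(u)/Q''(u)$ therefore exchanges $\pm1$ and has zero derivative there. It maps a small compact neighborhood $I$ of $\{\pm1\}$ into the interior of $I$. Define
$$f(z,y):=y^{60}/60+y^{64}Q(z/y^8).$$

Put $u:=z/y^8$ and $V:=8Q-uQ'$. The Hessian of the second term has the entries $y^{48}Q''$, $8y^{55}V'$ and $8y^{62}(63V-8uV')$. This term is convex if $Q''\cdot(63V-8uV')\ge8(V')^2$. The left side is monic of degree $12$, and the right side has degree $10$. The constant $Q(0)$ contributes $504\,Q(0)Q''$ to the left side and nothing to the right. So the inequality holds when $Q(0)$ is large.

Let $u\in I$, $\nu\in[\nu_{\min},\nu_0]$ and $y\downarrow0$. Then $\nabla f=(y^{56}Q'(u),\,y^{59}+O(y^{63}))$, $\mu\sim\nu|Q'(u)|y^{56}$ and $f_{yy}=O(y^{58})$. Cramer's rule gives
$$d_z\sim-y^8\frac{Q'(u)}{Q''(u)},\qquad d_y\sim-\frac{y^3}{\nu|Q'(u)|}.$$
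The new value of $u$ is $\mathcal N(u)+o(1)\in I$. Both $-\nabla f^Td$ and the actual decrease are asymptotic to $y^{62}/(\nu|Q'(u)|)$, so $\rho\to2$.

Thus, if $u_0\in I$ and $y_0>0$ is small, every trial step is accepted and $\nu$ never increases. The increments of $y_k^{-2}$ lie between two positive constants. □

### 5.2 Construction of the sharp examples

Let $r\ge9$ be odd and $s:=3r+1$. Given $P$ from Section 4 and $\varsigma>0$, put $\tilde P(u):=P(u)+\varsigma(\|u\|^2+\|u\|^4)$. For $A>0$ and $x=(z,y)\in\mathbb R^{2M}\times\mathbb R$, define
$$f_0(x):=\frac As\,y^s+y^{4r}\tilde P\Big(\frac z{y^r}\Big)+y^2\|z\|^4,\qquad f(x):=f_0(x)+C_2\|x\|^{s+2}.\tag{5.1}$$
The middle term of $f_0$ equals $\tilde P_4(z)+y^r\tilde P_3(z)+y^{2r}\tilde P_2(z)$, where $\tilde P_j$ is the homogeneous part of degree $j$. Hence $f$ is a polynomial of degree $s+2$ with $f(0)=0$ and $\nabla f(0)=0$.

**Lemma 5.1.** *If $C_2$ is large, then $\nabla^2f(x)\succeq c\|x\|^{s-2}I$ for all $x$. In particular, $f$ is uniformly convex of degree $s$ and satisfies Assumption 1 with this $s$.*

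**Proof.** Put $\omega:=\|z\|+|y|^r$ and $W:=y^{3r-1}+\omega^4$. Near the origin, the blocks of $\nabla^2f_0$ satisfy
$$(f_0)_{zz}\succeq\varsigma\omega^2I,\qquad\|(f_0)_{zy}\|\le C\big(|y|^{r-1}\omega^2+|y|\omega^3\big),\qquad(f_0)_{yy}\ge cW-C|y|^{r-2}\omega^3.$$
We have $|y|\le W^{1/(3r-1)}$ and $\omega\le W^{1/4}$. Since $r>7$, both $|y|^{r-2}\omega^3$ and $\|(f_0)_{zy}\|^2/\omega^2$ are $o(W)$ as $x\to0$. On a small ball around the origin, it follows that
$$\nabla^2f_0(x)\succeq c\operatorname{diag}(\omega^2I,W)\succeq c\|x\|^{s-2}I.$$
Outside this ball, $\|\nabla^2f_0(x)\|\le C\|x\|^s$. The Hessian of $\|x\|^{s+2}$ is at least $\|x\|^sI$ everywhere, so a large $C_2$ completes the proof. □

We next transfer the results of Section 4 to $f$. Let
$$Z:=\{(y^ru,y)\mid u\in U,\ 0<y\le\bar y\}.$$
For $x=(y^ru,y)\in Z$ and $\mu>0$, let $d:=-(\nabla^2f(x)+\mu I)^{-1}\nabla f(x)$ and
$$m:=\frac{R\mu}{y^{2r}},\qquad G:=\frac{\|\nabla f(x)\|}{R^3y^{3r}},\qquad S_j:=S_j(u).$$
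A superscript $+$ refers to the point $x^+:=x+d$. The symbol $\approx$ denotes equality up to a prescribed additive tolerance.

**Lemma 5.2.** *Let $K\ge1$ and a positive tolerance be given. There are $R$ and $\varsigma$ such that, for each $r$, each $A\in\{R^{3/2},R^3\}$ and all small $\bar y$, the following hold whenever $x\in Z$ and $m\in[1/K,K]$.*

(a) *$x^+\in Z$ and $c\le(y^+)^{1-r}-y^{1-r}\le C$.*

(b) *$S_j^+\approx(2/3)^jS_j+m^{-j}$, $\ G^2\approx S_6+A^2/R^6$ and $\|d\|/(ARy^r)\approx1/m$.*

(c) *If $A=R^{3/2}$ and $N:=R^4y^{4r}$, then*
$$\frac{f(x)-f(x^+)}N\approx\frac{S_4-S_4^+}4+\frac1m,\qquad\frac{-\nabla f(x)^Td}N\approx\frac{S_4}3+\frac1m,\qquad\frac{\mu\|d\|^2}N\approx\frac1m.$$

(d) *If $A=R^3$, then*
$$\frac{-\mu\nabla f(x^+)^Td}{R^6y^{6r}}\approx1,\qquad\frac{\|\nabla f(x^+)\|^2}{R^6y^{6r}}\approx1+S_6^+.$$

**Proof.** Consider the polynomial $\hat f(h,t):=y^{-4r}\big(f(x+y^r(h,t))-f(x)\big)$. The step $d$ is $y^r$ times the regularized Newton step of $\hat f$ at the origin with parameter $m/R$. Since $s-1=3r$, expanding (5.1) gives
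$$\hat f(h,t)=\tilde P(u+h)-\tilde P(u)+At+O(y^2)$$
coefficientwise, uniformly in $u\in U$.

For the model $P(u+h)-P(u)+At$, the step consists of the vector $h$ of Section 4 and $t=-AR/m$. By Lemma 4.4, the rescaled relations (b)–(d) hold for this model with errors that vanish as $R\to\infty$. By Lemma 4.3, $u+h$ ranges over a compact subset of the interior of $U$.

Fix a large $R$. The matrices being inverted are at least $I/(KR)$, so the step depends continuously on the coefficients. By compactness, the conclusions persist for small $\varsigma$, and then for small $\bar y$. Finally, $y^+=y(1+ty^{r-1})$ and $u^+=(u+h)(y/y^+)^r$, which gives (a). □

### 5.3 Sharp lower bounds

It remains to show that the algorithms themselves keep $m$ in the window $[1/K,K]$. This gives the main theorem.

**Theorem 5.1.** *Consider the ARNM with $\delta\ge2/3$ and $\gamma_0>0$, the TR-NM with $\gamma_0>0$, or the SUN. There is a dimension $n$, depending only on the parameters of the method, with the following property. For every $s\in\{28,34,40,\dots\}$, there are a polynomial $f$ on $\mathbb R^n$ of degree $s+2$, uniformly convex of degree $s$, and a nonempty open set of starting points from which every run satisfies*
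$$c\,k^{-\frac{3s}{s-4}}\le f(x_k)-f^*\le C\,k^{-\frac{3s}{s-4}}\qquad(k\ge1).$$

**Proof.** We use (5.1), with $A=R^3$ for the SUN and $A=R^{3/2}$ otherwise. The number $K$ is specified below in terms of the parameters alone. The tolerance in Lemma 5.2 is then taken sufficiently small. Let $S:=S_6$ for the SUN and $S:=S_4$ otherwise.

We first find $m_1\ge1$ and $\bar S\ge4$, independent of $K$, with the following two properties. They concern a trial step with $m\in[1/K,K]$ from a point of $Z$ with $S\le\bar S$.

- **(A)** If $m\ge m_1$, the step is accepted and $\nu$ is not increased.
- **(B)** If the step is accepted, then $S^+\le\bar S$ and $m\ge m_0:=(\bar S+1)^{-1/4}$.

Consider the ratio test. By (2.1) and Lemma 5.2, $p/N\approx S/6+1/(2m)$ for the ARNM and $p/N\approx S/6+1/m$ for the TR-NM. Moreover,
$$\frac{f(x)-f(x^+)}N\approx\frac{65}{324}S+\frac1m-\frac1{4m^4}\ge\Big(1-\frac1{4m^3}\Big)\Big(\frac S6+\frac1m\Big).$$
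Thus (A) holds once $1-1/(4m_1^3)>\eta_2$. Lemma 5.2 (b) gives $m^{-4}\le S^++1$. Hence $\rho\ge\eta_1$ implies
$$S^+-4(S^++1)^{1/4}-1\le\big(1-\tfrac23\eta_1\big)S.$$
For $\bar S$ large in terms of $\eta_1$, this excludes $S^+>\bar S$, and (B) follows.

For the SUN, take $m_1=1$ and $\bar S=4$. By Lemma 5.2 (d), the test (2.2) holds if $S^+\le2$ and fails if $S^+\ge4$. Both (A) and (B) follow from $S^+\approx(2/3)^6S+m^{-6}$.

For all three methods, Lemma 5.2 (b) and $S_6\le S_4^{3/2}$ also give
$$G\le\bar S,\qquad G^+\ge\max\big(G/4,\ m^{-3}/2\big).\tag{5.2}$$

Next we normalize $\nu$. For the ARNM and the SUN, let $\hat\nu:=R^{1+3\delta}y^{(3\delta-2)r}\nu$, so that $m=\hat\nu G^\delta$. For the TR-NM, let $\hat\nu:=ARy^r\nu$, and read $\delta$ as $0$ in the rest of the proof. If $\hat\nu\in[2/K,K/2]$, then Lemma 5.2 (b) and the intermediate value theorem give $m\in[\hat\nu/2,2\hat\nu]$ with $\|d\|=1/\nu$. This $d$ is the unique trust-region step. In all cases, therefore,
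$$\tfrac12\hat\nu G^\delta\le m\le2\hat\nu G^\delta\qquad\text{whenever }\hat\nu G^\delta\in[2/K,K/2].\tag{5.3}$$
The power of $y$ in $\hat\nu$ is nonnegative. For small $\bar y$, an accepted step thus multiplies $\hat\nu/\nu$ by a factor in $[1/2,1]$.

Define
$$\underline G:=\tfrac12\big(4^{1+\delta}\gamma_2m_1\big)^{-3},\qquad\overline\nu:=2\gamma_2m_1\underline G^{-\delta},\qquad\underline\nu:=\tfrac14\gamma_0m_0\bar S^{-\delta}.$$
These numbers do not depend on $K$. Choose $K$ with $[\underline\nu\,\underline G^\delta,\ \overline\nu\,\bar S^\delta]\subseteq[2/K,K/2]$. We claim that the conditions
$$x\in Z,\qquad S\le\bar S,\qquad G\ge\underline G,\qquad\underline\nu\le\hat\nu\le\overline\nu\tag{5.4}$$
pass from each trial step to the next. They imply $m\in[1/K,K]$ by (5.2) and (5.3), so the preceding estimates apply. We check the conditions in turn.

1. The first two conditions persist by Lemma 5.2 (a) and (B).
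2. If $G\ge4\underline G$, then $G^+\ge\underline G$ by (5.2). Otherwise $m\le2\overline\nu(4\underline G)^\delta=4^{1+\delta}\gamma_2m_1$, and $G^+\ge m^{-3}/2\ge\underline G$.
3. By (A), $\nu$ is increased only if $m<m_1$. In that case $\hat\nu\le2m_1\underline G^{-\delta}$, so the new value is at most $\overline\nu$.
4. The value $\hat\nu$ decreases only after an accepted step. In that case $\hat\nu\ge m_0\bar S^{-\delta}/2$ by (B), so the new value is at least $\underline\nu$.

We now arrange (5.4) at the start. At $x^\circ:=(y^ru^\circ,y)$ with $y=\bar y/2$, we have $S<1$ and $G>1/4>\underline G$. Running a method on $\lambda^{-1}f(\lambda\,\cdot)$ is equivalent to running it on $f$ with $\nu_0$ and $\nu_{\min}$ divided by $\lambda$. After such a rescaling, we may assume that initially $\hat\nu=1$ at $x^\circ$. Then (5.4) holds for all starting points near $x^\circ$.

For each of these runs, Lemma 5.2 (a) gives $y_k=\Theta(k^{-1/(r-1)})$. On $Z$ we have $f=\Theta(y^s)$, and $s/(r-1)=3s/(s-4)$. The dimension $n=2M+1$ is determined by $K$ and $R$, which do not depend on $s$. □

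Theorem 3.1, Proposition 5.1 and Theorem 5.1 together answer the question of the introduction.

**Corollary 5.1.** *Fix the parameters of the ARNM, with $0\le\delta\le2$ and $\gamma_0>0$, and any rule for the choices in Steps 2 and 3. The least $e$ such that $J_f=O(\epsilon^{-e})$ for every coercive convex polynomial and every starting point is*
$$e=\max(1-\delta,\ 1/3).$$
*For the TR-NM with $\gamma_0>0$, the least exponent is $1/3$.*

**Proof.** Theorem 3.1 with $s=\infty$ gives the upper bound. The examples have $J_f=\Theta(\epsilon^{-\alpha})$, and $\alpha\to1-\hat\delta$ as $s\to\infty$. □

**Remark 5.1.** For small $\bar y$, all gradients along the runs in Theorem 5.1 have norm less than $1$. The theorem therefore also covers the rule $\mu=\nu\min(1,\|g_k\|^\delta)$ preferred in the experiments of [13].

## 6 Concluding remarks

We have determined the worst-case exponent of the regularized Newton method without line search on convex polynomials. It improves with $\delta$ up to $2/3$ and then stays at $1/3$ for $\delta\le2$. The trust-region Newton method and the super-universal Newton method have the same exponent $1/3$. The slow convergence survives small perturbations of the starting point and random choices within the update intervals.

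Three questions remain open. First, the dimension in Theorem 5.1 depends on the parameters of the method, and we have not tried to make it small. Second, that theorem needs $\gamma_0>0$. If $\nu$ may return to $\nu_{\min}$ in a single update, Proposition 5.2 still rules out linear convergence for $\delta=1$, but we do not know the exact exponent. Third, for $\delta>2$ we have proved only the lower bound.
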